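\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\def\LL{\mathcal{L}}
\def\CC{\mathcal{C}}
\def\NN{\mathcal{N}}
\def\cut{\mathrm{cut}}
\def\dist{\mathrm{dist}}

\title{How much rationality can a commons bear?\\ Logit learning with environmental feedback on finite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations of the mean dynamics of logit learning in feedback-evolving games suggest that high rationality destroys a shared resource. We analyze the underlying stochastic process, with $N$ agents on a network, in the same parameter regime: defection is dominant when the resource is replete, the depleted game is a coordination game with risk-dominant cooperation, and degradation is faster than restoration. On every undirected network where no action profile balances the resource exactly, the long-run resource level tends to zero as the rationality $\beta$ grows. For generic payoffs we find the exact exponential rate at which a healthy resource becomes rare. How much rationality is needed depends on the network. Large well-mixed populations collapse beyond a level of $\beta$ that does not depend on $N$. Large random $d$-regular graphs obey a sharp rule involving one payoff ratio $r$ of the depleted game. If $r<d-1$, the resource is exponentially small in $\beta$, uniformly in $N$. If $r>d-1$, it stays above a fixed positive level for all but an exponentially small fraction of time, for every $\beta$ between a large constant and a small multiple of $N$. These results hold for every fixed speed of the environment.
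\end{abstract}

\section{Introduction}

A shared resource survives only if enough of its users restrain themselves \cite{hardin}. Scarcity can supply the incentive to do so, and abundance can take it away again. Feedback-evolving games model this loop by letting payoffs depend on a resource that the players deplete or restore \cite{weitz,tilman}. Most of their theory concerns agents who imitate one another.

Paarporn \cite{paarporn} asked what changes when agents compare payoffs directly, using the logit rule with a rationality parameter $\beta$. His local analysis of the mean dynamics shows that moderate rationality can sustain a resource that imitators would lose. His simulations indicate that high rationality loses it again. The mean dynamics, however, describe infinitely many agents who all interact with each other.

For finitely many agents, the classical theory points the other way. In the regime of \cite{paarporn}, cooperation is risk dominant once the resource is depleted. In a fixed environment, logit (or log-linear) learning with large $\beta$ selects the risk-dominant action on every undirected network \cite{blume}. The network affects how long selection takes \cite{ellison,montanari} and how accurate it is at finite $\beta$ \cite{vasconcelos}. One might therefore expect individual randomness to undo the tragedy in the long run.

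Existing results do not settle this. The logit fixed points in \cite{gavin} are those of static games. Feedback-evolving games on networks have been studied under imitation, through deterministic approximations and simulations \cite{stella,wang,lin,betz}, and related Ising models with feedback appear in physics \cite{demartino}. The closest rigorous work on finite populations is by Collins, Xu and Brown \cite{collins}. They extend stochastic stability to dynamic environments that can only favor one action relative to a static reference game. The feedback in a commons is not aligned in this way, because successful cooperation makes defection dominant.

This paper determines the long-run fate of the resource for the stochastic process itself. We show that high rationality causes a tragedy on every fixed undirected network, apart from an arithmetic degeneracy. We then show that the amount of rationality a large commons can bear is bounded on some networks and grows at least linearly in $N$ on others. On random $d$-regular graphs, the two cases are separated by $r=d-1$, where $r$ is a payoff ratio of the depleted game. This is the contagion threshold of the $d$-regular tree \cite{morris}. What is new is that it decides the outcome of the closed loop, whatever the replete payoffs and the speed of the environment. Table \ref{tab:summary} summarizes the results.

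\begin{table}[t]
\centering
\caption{Long-run resource level $n$ under Assumptions \ref{as:replete}--\ref{as:depleted}. In the last three rows, $N$ is large.}
\label{tab:summary}
\begin{tabular}{l|l}
Network & Outcome, most of the time\\ \hline
Fixed, undirected, $pN\notin\mathbb Z$ & $n\to0$ as $\beta\to\infty$\\
Complete & $n<e^{-c\beta N}$ for $\beta\ge\beta_0$\\
Random $d$-regular, $r<d-1$ & $n<e^{-c\beta}$ for $\beta\ge\beta_0$\\
Random $d$-regular, $r>d-1$ & $n\ge n_*$ for $\beta_0\le\beta\le cN$
\end{tabular}
\end{table}

Section \ref{sec:background} recalls the game. Section \ref{sec:model} defines the process and states the main results (Theorems \ref{thm:fixed}--\ref{thm:rule}). Section \ref{sec:collapse} proves collapse, and Section \ref{sec:persist} proves persistence.

\section{Background: feedback-evolving games}\label{sec:background}

Each agent cooperates or defects, and the resource has level $n\in[0,1]$. Only payoff differences matter, and we name them as in \cite{paarporn}. At $n=0$, cooperating instead of defecting gains $\delta_{RT0}$ against a cooperator and $\delta_{SP0}$ against a defector. At $n=1$, it loses $\delta_{TR1}$ and $\delta_{PS1}$, respectively. Against a fraction $x$ of cooperators, the gain is
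\begin{equation}
\begin{aligned}
g(x,n):={}&(1-n)\,[\delta_{RT0}x+\delta_{SP0}(1-x)]\\
&-n\,[\delta_{TR1}x+\delta_{PS1}(1-x)].
\end{aligned}
\end{equation}
The resource has speed $\epsilon>0$ and replenishment rate $\theta>0$, and obeys
\begin{equation}\label{eq:resource}
\dot n=\epsilon n(1-n)(\theta x-(1-x)).
\end{equation}
The three assumptions of \cite{paarporn} are in force throughout.

\begin{assumption}\label{as:replete}
$\delta_{TR1}>0$ and $\delta_{PS1}>0$.
\end{assumption}
\begin{assumption}\label{as:theta}
$\theta<1$.
\end{assumption}
\begin{assumption}\label{as:depleted}
$\delta_{SP0}<0$ and $r:=\delta_{RT0}/|\delta_{SP0}|>1$.
\end{assumption}

Put $\gamma:=|\delta_{SP0}|$ and $b:=(1+r)\gamma$, so that $g(x,0)=bx-\gamma$ with $b>2\gamma$. In the variable $y:=\log\frac{n}{1-n}\in[-\infty,\infty]$, equation \eqref{eq:resource} reads
\begin{equation}
\dot y=k(x-p),\qquad k:=\epsilon(1+\theta),\quad p:=\frac1{1+\theta}>\frac12 .
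\end{equation}
In particular, $|\dot y|\le k$. Let $G:=\max_{[0,1]^2}|g|$ and $\gamma_0:=\min\{\gamma,\delta_{PS1}\}$. Then $g$ is $2G$-Lipschitz in $n$, and $g(0,n)\le-\gamma_0$ for all $n$. By Assumption \ref{as:replete}, we can fix $y_+\ge0$ such that $g(\cdot,n)\le0$ whenever $y\ge y_+$.

Let $\sigma(u):=1/(1+e^{-u})$. The mean logit dynamics couple \eqref{eq:resource} with $\dot x=\sigma(\beta g(x,n))-x$. We use one fact about them. Theorem III.1 of \cite{paarporn} gives thresholds $\beta_{\rm int}$ and $\hat\beta$ such that, if $\beta_{\rm int}<\beta<\hat\beta$, then
\begin{equation}\label{eq:F}
F(x):=\sigma(\beta g(x,0))-x
\end{equation}
has exactly one zero in $[0,1]$, and this zero exceeds $p$. For some parameters this interval of $\beta$ is empty.

\section{Model: logit learning on a network}\label{sec:model}

A \emph{network} on $V=\{1,\dots,N\}$ is a set of weights $w_{ij}\ge0$ with $w_{ii}=0$ and $w_i:=\sum_jw_{ij}\in(0,1]$. It is \emph{undirected} if $w_{ij}=w_{ji}$. A $d$-regular graph is given weight $1/d$ on each edge. The complete graph, with weights $1/(N-1)$, is the well-mixed population.

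A \emph{profile} is the set $S\subseteq V$ of cooperators, and $x:=|S|/N$. Two profiles are \emph{adjacent} if they differ in one agent. Define
\begin{equation}
g_i(S,n):=\sum_jw_{ij}\,g(1_{\{j\in S\}},n),\qquad \rho_i:=\sigma(\beta g_i).
\end{equation}
Each agent revises at the rings of an independent rate-one Poisson clock. Each revision carries an independent \emph{mark}, uniform on $[0,1]$, and agent $i$ chooses to cooperate if the mark is at most $\rho_i$. Between revisions, $n$ follows \eqref{eq:resource}.

Agent $i$ thus switches at rate $q_i:=\rho_i$ if $i\notin S$, and at rate $q_i:=1-\rho_i$ if $i\in S$. Writing $S^i$ for the profile after the switch, the generator is
\[
\LL f=k(x-p)\,\partial_yf+\sum_iq_i\,[f(S^i,y)-f(S,y)].
\]
With $s:=\frac1N\sum_i\rho_i$, we have
\begin{equation}\label{eq:s}
\LL x=s-x,\qquad \sum_iq_i\le N(s+x).
\end{equation}
Also $\rho_i\ge e^{-\beta G}/2$ everywhere, and $\rho_i\le1/2$ when $y\ge y_+$.

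The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the payoff parameters, $\theta$, $\epsilon$, and the quantities $d,h$ where these appear. They do not depend on $N$ or $\beta$.

\subsection{Long-run distributions}

Start the process from any state with $0<n<1$. A \emph{long-run distribution} is a weak limit point, as $T\to\infty$, of
\[
\frac1T\int_0^T\mathrm{Law}(S_t,n_t)\,dt .
\]
The process is Feller on the compact space $2^V\times[0,1]$ (see \cite{bbmz}). Hence long-run distributions exist and are stationary. Every statement below holds for every long-run distribution $\mu$, and so for every such initial state. We write $\mu(f)$ for the integral of $f$, and $\mu(f;E)$ for its integral over $E$.

The following balance relations are proved in the Appendix. Arguments of this type are standard in stochastic persistence theory \cite{benaim}.

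\begin{lemma}\label{lem:balance}
On any network, the following hold.
\begin{enumerate}
\item Let $f(S,y)$ be $C^1$ in $y$ and bounded above, and suppose $\LL f$ extends continuously to $n\in[0,1]$. Then $\mu(\LL f)\le0$, with equality if $f$ is bounded.
\item $\mu(n=1)=0$, and
\[
\mu(y\ge y_++1)\le C\mu(y_+\le y\le y_++1).
\]
\item $\mu(x-p;\,y\in J)=0$ for every interval $J\subseteq\mathbb R$. Hence, for $0<\alpha\le1$,
\[
\mu(y\in J)\le\tfrac2\alpha\,\mu(y\in J,\ x\ge p-\alpha).
\]
\item $\mu(x)\le p$.
\end{enumerate}
\end{lemma}

\subsection{Characterization of long-run outcomes}

On an undirected network, the depleted game has potential $-H$, where
\begin{equation}\label{eq:H}
\begin{aligned}
H(S)&:=\gamma\sum_{i\in S}w_i-b\sum_{\{i,j\}\subseteq S}w_{ij}\\
&=\frac b2\,\cut(S)-\Big(\frac b2-\gamma\Big)\sum_{i\in S}w_i
\end{aligned}
\end{equation}
and $\cut(S):=\sum_{i\in S,\,j\notin S}w_{ij}$. Indeed, $H(S)-H(S\cup\{i\})=g_i(S,0)$ for $i\notin S$. The first line of \eqref{eq:H} shows that $H$ is submodular. The second shows that $V$ is its unique minimizer.

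As in simulated annealing \cite{hajek}, the \emph{depth} of $S\ne V$ is
\[
D(S):=\min\ \max_l\ [H(S_l)-H(S)],
\]
where the minimum is over paths $S=S_0,\dots,S_m$ of adjacent profiles with $H(S_m)<H(S)$. The greatest depth of a profile that degrades the resource is
\[
D^*:=\max_{|S|<pN}D(S)\ \ge\ D(\emptyset)\ \ge\ \gamma\min_iw_i>0 .
\]
We call the payoffs \emph{generic} if $H(S)\ne H(S')$ whenever $S\subsetneq S'$. On a given network, this excludes finitely many values of $r$.

\begin{theorem}\label{thm:fixed}
Fix an undirected network with $pN\notin\mathbb Z$ and a level $\nu\in(0,1)$. For each $\beta$, let $\mu_\beta$ be a long-run distribution.
\begin{enumerate}
\item $\limsup_{\beta\to\infty}\beta^{-1}\log\mu_\beta(n\ge\nu)\le-\gamma\min_iw_i$. Since $\nu$ is arbitrary, $\mu_\beta(n)\to0$.
\item If the payoffs are generic, then
\[
\lim_{\beta\to\infty}\beta^{-1}\log\mu_\beta(n\ge\nu)=-D^* .
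\]
\end{enumerate}
\end{theorem}

This tragedy coexists with majority cooperation. On the invariant set $\{n=0\}$, $\mu_\beta$ is a multiple of the Gibbs measure of $H$, under which the mean of $x$ exceeds $p$ for large $\beta$. Lemma \ref{lem:balance} gives $\mu_\beta(x-p;\,n=0)=\mu_\beta(x-p)\le0$. So for large $\beta$ the multiple is zero, and $\mu_\beta(x)=p>1/2$. Cooperation does return, but it spends nearly all of its time repairing the damage done in its absence.

The next two results show how large $\beta$ must be when $N$ is large.

\begin{theorem}\label{thm:mixed}
Consider the complete graph.
\begin{enumerate}
\item If $\beta_{\rm int}<\beta<\hat\beta$, there are $n_*,c>0$, depending also on $\beta$, such that $\mu(n<n_*)\le e^{-cN}$ for all large $N$.
\item There are constants $\beta_0,N_0,c>0$ such that $\mu(n)\le e^{-c\beta N}$ for all $\beta\ge\beta_0$ and $N\ge N_0$.
\end{enumerate}
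\end{theorem}

Item 2 is the finite-population counterpart of the collapse observed numerically in \cite{paarporn}. Here time tends to infinity before $N$ does, so it makes no claim about the attractors of the mean dynamics.

\begin{theorem}\label{thm:rule}
Fix $d\ge3$ with $r\ne d-1$. There are constants $\beta_0,n_*,c>0$ such that a uniformly random $d$-regular graph has the following property, with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item If $r<d-1$, then for all $\beta\ge\beta_0$,
\[
\mu(n\ge e^{-c\beta})\le e^{-c\beta N}.
\]
\item If $r>d-1$, then for all $\beta_0\le\beta\le cN$,
\[
\mu(n<n_*)\le e^{-cN}.
\]
\end{enumerate}
\end{theorem}

The dividing line does not involve $\epsilon$, $\theta$ or the replete payoffs. The numerical example of \cite{paarporn} has $r=3$, so its commons withstands high rationality with three neighbors per agent and fails with five or more. In case 2, Theorem \ref{thm:fixed} shows that the limits $N\to\infty$ and $\beta\to\infty$ do not commute.

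\section{Collapse from logit learning}\label{sec:collapse}

Collapse comes from an asymmetry between two kinds of bad luck. An unlucky timing of revisions lets the resource overshoot until everyone prefers to defect, and rationality offers no protection against this. Leaving universal defection requires mistakes, and these become rare as $\beta$ grows.

\subsection{Overshoot and trapping}

\begin{lemma}\label{lem:avoid}
Let $t_0,T,\omega>0$. Suppose that from every state of a measurable set $A$, the process avoids $A$ during $[t_0,T]$ with probability at least $\omega$. Then $\mu(A)\le t_0/(\omega T)$.
\end{lemma}
\begin{proof}
Start from $\mu$. For each integer $0\le l\le T/t_0$, consider the event that the process is in $A$ at time $lt_0$ and avoids $A$ during $[lt_0+t_0,\,lt_0+T]$. These events are disjoint, and each has probability at least $\omega\mu(A)$.
\end{proof}

Call $T$ a \emph{holding time for $L$} if the process started from $S=\emptyset$, $y=-L-1$ stays in $\{y<-L\}$ during $[0,T]$ with probability at least $1/2$.

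\begin{proposition}\label{prop:reset}
Let $L\ge1$, $0<\alpha\le1/2$ and $0\le j\le N$. Suppose every profile with $x\ge p-\alpha$ can be brought to $x\ge p+\alpha$ by adding at most $j$ cooperators. If $T$ is a holding time for $L$, then
\[
\mu(y\ge-L)\le T^{-1}\exp(j\beta G+CNL/\alpha).
\]
\end{proposition}
\begin{proof}
Let $A:=\{-L\le y\le y_++1,\ x\ge p-\alpha\}$. By Lemma \ref{lem:balance}, $\mu(y\ge-L)\le C\mu(A)/\alpha$. Put $y^*:=y_++1+k$. From any state of $A$, prescribe the following steps.
\begin{enumerate}
\item[(a)] For one unit of time, each of the at most $j$ added agents revises exactly once and cooperates, and nobody else revises. This has probability at least $e^{-N}(e^{-\beta G}/2)^j$. Afterwards, $x\ge p+\alpha$ and $-L-k\le y\le y^*$.
\item[(b)] Nobody revises until $y=y^*$. This takes time at most $CL/\alpha$, so it has probability at least $e^{-CNL/\alpha}$.
\item[(c)] For one unit of time, every agent revises exactly once and defects. Since $y>y_+$ throughout, this has probability at least $(2e)^{-N}$.
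\item[(d)] Nobody revises until $y=-L-1$. Since $\dot y=-kp$, this takes time at most $CL$ and has probability at least $e^{-CNL}$.
\end{enumerate}
The steps end by time $t_0=CL/\alpha$. The process then avoids $A$ for a further time $T$ with probability at least $1/2$. Apply Lemma \ref{lem:avoid} with $\omega=\exp(-j\beta G-CNL/\alpha)$, and absorb the factor $Ct_0/\alpha$ into the exponential.
\end{proof}

We obtain holding times from a monotone coupling with a static game, a device also used in \cite{collins}. Given $L$, put
\[
\lambda:=2Ge^{-L},\qquad H_\lambda(S):=H(S)-\lambda|S| .
\]

\begin{lemma}\label{lem:trap}
Let the network be undirected, and let $\CC$ be a nonempty proper subset of $2^V$. Let $\pi$ be the probability measure on $\CC$ proportional to $e^{-\beta H_\lambda}$. Let $\partial\CC$ consist of the profiles outside $\CC$ that are adjacent to it, and put
\[
B:=\min_{\partial\CC}H_\lambda-\min_{\CC}H_\lambda .
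\]
If $\pi(x>p-\alpha)\le\alpha/4$ for some $0<\alpha\le1/2$, then $T=e^{\beta B}/(4N2^N)$ is a holding time for $L$.
\end{lemma}
\begin{proof}
Use the same clocks and marks to drive a chain $X_t$ with $X_0\sim\pi$. In this chain, agent $i$ chooses to cooperate with probability $\sigma(\beta(g_i(X,0)+\lambda))$, and moves out of $\CC$ are suppressed. It is reversible with respect to $\pi$, and hence stationary.

A move from $S$ to $S'$ is attempted at rate at most $e^{-\beta(H_\lambda(S')-H_\lambda(S))}$. So suppressed moves occur at mean rate at most $N2^Ne^{-\beta B}$, and with probability at least $3/4$ there is none in $[0,T]$. By the maximal ergodic inequality, with probability at least $3/4$,
\[
\int_0^t1_{\{|X_u|/N>p-\alpha\}}\,du\le\alpha t\quad\text{for all }t .
\]
Since $x-p\le1_{\{x>p-\alpha\}}-\alpha$, this implies $\int_0^t(|X_u|/N-p)\,du\le0$ for all $t$.

Suppose both events occur. If $S\subseteq X$ and $y\le-L$, then $g_i(S,n)\le g_i(X,0)+\lambda$. Hence $S_t\subseteq X_t$ until time $T$ or until $y$ reaches $-L$, whichever comes first. Up to that time, $y_t\le y_0=-L-1$. So $y$ does not reach $-L$ by time $T$.
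\end{proof}

\subsection{Fixed networks}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
In this proof, constants may depend on the network and on $\nu$. Put $\alpha:=\dist(pN,\mathbb Z)/(2N)$. Every profile has $|x-p|\ge2\alpha$, so Proposition \ref{prop:reset} applies with $j=0$.

\emph{Upper bounds.} Suppose $H$ has a unique minimizer $S^*$ on a family $\CC$, with $|S^*|<pN$, and that $H\ge H(S^*)+B_0$ on $\partial\CC$. For large fixed $L$, the profile $S^*$ is also the unique minimizer of $H_\lambda$ on $\CC$. Then $\pi(S^*)\to1$ as $\beta\to\infty$, so Lemma \ref{lem:trap} applies with $B\ge B_0-\lambda N$. Apply Proposition \ref{prop:reset}, let $\beta\to\infty$, and then let $L\to\infty$. This gives
\[
\limsup_{\beta\to\infty}\beta^{-1}\log\mu_\beta(n\ge\nu)\le-B_0 .
\]
The choice $\CC=\{\emptyset\}$ proves item 1.

For item 2, let $S^*$ attain the maximum defining $D^*$. Let $\CC$ consist of the profiles reachable from $S^*$ along paths on which $H<H(S^*)+D^*$. By the definition of depth, $S^*$ minimizes $H$ on $\CC$. Also $H\ge H(S^*)+D^*$ on $\partial\CC$. It remains to show that the minimizer is unique.

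We claim that $S\cap S^*$ and $S\cup S^*$ lie in $\CC$ for every $S\in\CC$. Argue by induction along a path in $\CC$ starting at $S^*$. A step to a new profile $S$ changes exactly one of these two sets, by one agent. The unchanged set lies in $\CC$, so its value of $H$ is at least $H(S^*)$. By submodularity,
\begin{equation}\label{eq:sub}
H(S\cap S^*)+H(S\cup S^*)\le H(S)+H(S^*).
\end{equation}
The changed set therefore has $H\le H(S)<H(S^*)+D^*$, and so it lies in $\CC$. This proves the claim.

If now $S\in\CC$ and $H(S)=H(S^*)$, then \eqref{eq:sub} forces $H(S\cap S^*)=H(S\cup S^*)=H(S^*)$. Genericity gives $S=S^*$. The upper bound thus holds with $B_0=D^*$.

\emph{Lower bound.} We balance exponential orders across a cut, following an idea of \cite{connors}. Let $\eta:=\mu_\beta(n\ge1/\beta)$, and let $m(S)$ be the probability that the profile is $S$ and $n<1/\beta$. For $n<1/\beta$, the switching rates are within a factor $e^{2G}$ of
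\[
q^0(S,S'):=\sigma(\beta(H(S)-H(S'))).
\]
For any family $\mathcal A$ of profiles, the identity $\mu_\beta(\LL1_{\mathcal A})=0$ therefore gives
\begin{equation}\label{eq:flow}
\sum m(S)q^0(S,S')\le C\sum m(S')q^0(S',S)+C\eta .
\end{equation}
Both sums run over adjacent pairs with $S\in\mathcal A$ and $S'\notin\mathcal A$.

Suppose that $-\beta^{-1}\log\eta\to I_*\in(D^*,\infty]$ along a sequence $\beta\to\infty$. Pass to a subsequence on which $-\beta^{-1}\log m(S)\to I(S)\in[0,\infty]$ for every $S$. Since $\mu_\beta(x)\le p$ and $|x-p|\ge2\alpha$, the probability $\mu_\beta(x<p)$ is bounded away from zero. So some $S_0$ with $|S_0|<pN$ has $I(S_0)=0$. Take
\[
\mathcal A:=\{S:\ I(S)\le H(S)-H(S_0)\}.
\]
This family contains $S_0$ and no profile with smaller $H$.

For a pair in \eqref{eq:flow}, put $M:=\max\{H(S),H(S')\}-H(S_0)$. The pair's term on the left decays at the exponential rate
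\[
I(S)+[H(S')-H(S)]_+\le M,
\]
while its term on the right decays at the rate
\[
I(S')+[H(S)-H(S')]_+>M .
\]
Let $M_0$ be the least value of $M$. A path attaining $D(S_0)$ must leave $\mathcal A$, so $M_0\le D^*<I_*$. The left side of \eqref{eq:flow} then decays at rate at most $M_0$, and the right side decays strictly faster. This is a contradiction. Hence $\liminf\beta^{-1}\log\eta\ge-D^*$.

Finally, let $A:=\{1/\beta\le n<\nu,\ x>p\}$. Lemma \ref{lem:balance} gives $\eta\le\mu_\beta(n\ge\nu)+C\mu_\beta(A)$. If the process starts in $A$ and nobody revises for time $t=C\log\beta$, then $n_t\ge\nu$. By stationarity, $\mu_\beta(n\ge\nu)\ge e^{-Nt}\mu_\beta(A)$. Thus $\eta\le\beta^C\mu_\beta(n\ge\nu)$ for large $\beta$, which completes the proof.
\end{proof}

\subsection{Large networks}

An undirected network has an \emph{$h$-barrier} if, for some integer $1\le m\le N/2$, every profile of size $m$ has $H\ge hN$.

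\begin{proposition}\label{prop:barrier}
For each $h>0$, there are $\beta_0,N_0,c>0$ such that every network with an $h$-barrier and $N\ge N_0$ satisfies
\[
\mu(n\ge e^{-c\beta})\le e^{-h\beta N/4}\quad\text{for all }\beta\ge\beta_0 .
\]
\end{proposition}
\begin{proof}
Take $\alpha:=\min\{p-\frac12,\,1-p,\,h/(12G)\}$ and $j:=\lceil2\alpha N\rceil$. These satisfy the hypothesis of Proposition \ref{prop:reset}, and $jG\le hN/4$ for large $N$. Take $L=c\beta$, with $c$ so small that the term $CNL/\alpha$ in that proposition is at most $h\beta N/4$.

Apply Lemma \ref{lem:trap} to $\CC=\{S:|S|<m\}$. Here $\pi(x>p-\alpha)=0$ and $B\ge(h-\lambda)N$. For large $\beta$, the resulting holding time is at least $e^{3h\beta N/4}$. Since $n\ge e^{-L}$ implies $y\ge-L$, Proposition \ref{prop:reset} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}, item 1]
For each $\zeta>0$ there is $a\in(0,1/2)$ such that, with probability tending to one, every set $S$ of at most $aN$ vertices has at least $(d-2-\zeta)|S|$ edges to its complement \cite[Theorem 4.16]{hoory}. By \eqref{eq:H}, these sets satisfy
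\[
H(S)\ge\Big(\gamma-\frac bd-\frac{b\zeta}{2d}\Big)|S| .
\]
The condition $r<d-1$ means $\gamma>b/d$, so the coefficient is positive for small $\zeta$. Apply Proposition \ref{prop:barrier} with $m=\lfloor aN\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}, item 2]
On the complete graph, $H(S)\ge\gamma|S|-b|S|^2/(2N)$. For large $N$, the size $m=\lfloor\gamma N/b\rfloor$ gives an $h$-barrier with $h=\gamma^2/(3b)$. We extend the bound of Proposition \ref{prop:barrier} down to $y=-\beta N$.

Since $g(\frac12,0)>0$, there are constants $L_0,\kappa>0$ such that, for large $N$, all $g_i\ge\kappa$ when $x\ge\frac12$ and $y\le-L_0$. Put $\xi:=e^{-\kappa\beta}$, and call a mark \emph{bad} if it exceeds $1-\xi$. Start in
\[
A:=\{-\beta N\le y<-L_0,\ x\ge\tfrac12\},
\]
and let $t:=1+2(\beta N+k)/(k(1-p))$.

For large $\beta$, with probability at least $(2e)^{-N}$, every agent revises exactly once in $[0,1]$ and no mark is bad. Condition on this event. A union bound over later revisions shows that, except with probability at most
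\[
Nt\,2^N\xi^{(1-p)N/2}\le\tfrac12,
\]
there is no time in $[1,t]$ at which more than $(1-p)N/2$ agents have a bad latest mark.

On these events, an induction over revisions shows that, until $y$ reaches $-L_0$, we have $x\ge\frac12$ and every mark that is not bad yields cooperation. Thus $x\ge(1+p)/2$ from time $1$ until then, and $y$ reaches $-L_0$ by time $t$. It then stays above $-L_0-k$ for a unit of time. Stationarity gives
\[
\tfrac12(2e)^{-N}\mu(A)\le(t+1)\,\mu(y\ge-L_0-k).
\]
For large $\beta$, the last probability is at most $e^{-h\beta N/4}$ by Proposition \ref{prop:barrier}. Lemma \ref{lem:balance}, with $\alpha=p-\frac12$, now gives $\mu(y\ge-\beta N)\le e^{-c\beta N}$. Finally, $\mu(n)\le e^{-\beta N}+\mu(y\ge-\beta N)$.
\end{proof}

\section{Persistence from logit learning}\label{sec:persist}

\subsection{A floor for the resource}

The next lemma, proved in the Appendix, turns an upward drift at low resource levels into a lower bound on the resource.

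\begin{lemma}\label{lem:floor}
Let $L_0,K,a>0$, and let $Z:2^V\to[0,K]$ change by at most $K/N$ under any switch. Suppose that, for a measurable set $E$ of states,
\[
k(x-p)+\LL Z\ge a\quad\text{on }\{y\le-L_0\}\setminus E .
\]
Then $\mu(n<n_*)\le C(e^{-cN}+\mu(E))$, where $n_*,c,C>0$ depend only on $L_0,K,a$ and $k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mixed}, item 1]
Constants here may depend on $\beta$. Let $\bar x>p$ be the zero of $F$ in \eqref{eq:F}. Since $F(0)>0>F(1)$, we have $(\bar x-x)F(x)>0$ for $x\ne\bar x$. So for large $\Lambda$, the function $x-p+\Lambda(\bar x-x)F(x)$ has a positive minimum on $[0,1]$.

Take $Z:=k\Lambda(1-(\bar x-x)^2/2)$. By \eqref{eq:s},
\[
\LL Z=k\Lambda(\bar x-x)F(x)+O(n+1/N).
\]
For large $L_0$ and $N$, Lemma \ref{lem:floor} applies with $E=\emptyset$.
\end{proof}

\subsection{Sparse expanders}

We now allow directed networks. Call $j$ a \emph{neighbor} of $i$ if $w_{ij}>0$. A network is \emph{$d$-regular} if every agent has $d$ neighbors, each with weight $1/d$, and is a neighbor of $d$ agents. Let $\NN(S)$ be the set of agents with a neighbor in $S$. The network is an \emph{$h$-expander} if
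\[
|\NN(S)\setminus S|\ge hNx(1-x)\quad\text{for all }S .
\]

\begin{theorem}\label{thm:expander}
Let $d\ge2$, $h>0$ and $r>d-1$. There are $\beta_0,n_*,c,C>0$ such that the following hold on every $d$-regular $h$-expander.
\begin{enumerate}
\item For all $\beta\ge\beta_0$,
\[
\mu(n<n_*)\le Ce^{\beta G-cN}.
\]
\item Let $\Delta>0$ and $\nu\in(0,1)$. There is $C'$, depending also on $\Delta$ and $\nu$, such that
\[
\mu(n\ge\nu)\le e^{-\gamma_0\beta/2}
\]
whenever $N\ge C'$, $\dist(pN,\mathbb Z)\ge\Delta$ and $\beta\ge C'N\log N$.
\end{enumerate}
\end{theorem}

So when $pN$ stays away from the integers, the rationality these networks can bear is of order $N$, up to a logarithm. For item 1, it is not enough that cooperation spreads at low resource levels. We must also show that overshoots almost never leave too few cooperators to restart it. Item 2 is proved in the Appendix.

\begin{proof}[Proof of item 1]
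We may assume that $N$ is large. The condition $r>d-1$ means $g(1/d,0)>0$. Choose $L_0,\kappa>0$ such that $g(x,n)\ge\kappa$ for $x\ge1/d$ and $y\le-L_0$. Put $\xi:=e^{-\kappa\beta}$. When $y\le-L_0$, every $i\in\NN(S)$ has $\rho_i\ge1-\xi$.

\emph{Step 1: a corrected count of cooperators.} Call an agent \emph{mixed} if it has both a cooperating and a defecting neighbor. Let $Q(S)$ be the number of mixed agents, and put
\[
U(S):=|S|+\frac{Q(S)}{2d^3},\qquad \Delta_i:=U(S^i)-U(S).
\]
We have $Q\le|\NN(S)|\le d|S|$, and a switch changes $Q$ by at most $d$. Hence $|S|\le U\le2|S|$ and $\frac12\le|\Delta_i|\le2$. Moreover, $\Delta_i>0$ exactly when $i\notin S$.

Let $M$ be the symmetric difference of $\NN(S)$ and $S$, and let $x_i$ be the fraction of $i$'s neighbors in $S$. Regularity gives $\sum_ix_i=|S|$, so
\[
\sum_{i\in M}(|S^i|-|S|)=\sum_{i\in V}(1_{\{x_i>0\}}-x_i)\ge Q/d .
\]
If $i$ is not a neighbor of a mixed agent, then switching $i$ raises $Q$ by $d$, because $d\ge2$. There are at most $dQ$ other agents, and switching one of them lowers $Q$ by at most $d$. So the changes of $Q$, summed over $i\in M$, total at least $d|M|-2d^2Q$. Combining the two bounds,
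\[
\sum_{i\in M}\Delta_i\ge\frac{|M|}{2d^2}\ge aNx(1-x),\qquad a:=\frac h{2d^2}.
\]

Suppose $y\le-L_0$, and compare $\LL U=\sum_iq_i\Delta_i$ with this sum. For $i\in\NN(S)$, the rate $q_i$ is within $\xi$ of $1_{\{i\in M\}}$. For $i\notin\NN(S)$, the sign of $\Delta_i$ gives $q_i\Delta_i\ge1_{\{i\in M\}}\Delta_i$. Therefore
\begin{equation}\label{eq:low}
\LL U\ge Nx\,[a(1-x)-2d\xi]\quad\text{if }y\le-L_0 .
\end{equation}
At every state, we also have
\begin{equation}\label{eq:always}
\LL U\ge\tfrac12\sum_{i\notin S}\rho_i-2|S|\ge N(s/2-3x).
\end{equation}

\emph{Step 2: discounting by the resource.} Let $z:=y+kx$, so that $\LL z=k(s-p)$ by \eqref{eq:s}. Define $\Lambda$ by $\Lambda k(p-\frac12)=4$. Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,-L_0-1]$ and $\psi'=\Lambda$ on $[-L_0,\infty)$. Put
\[
u:=Ue^{-\psi(z)} .
\]
A switch changes $z$ by $\pm k/N$. Since $U\le2N$, it changes $u$ by
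\[
e^{-\psi}\,[\Delta_i\mp U\psi'k/N+O(1/N)],
\]
which is at most $Ce^{-\psi}$ in absolute value. Adding the contribution of the flow and using \eqref{eq:s}, we get
\begin{equation}\label{eq:Lu}
\begin{gathered}
\LL u=e^{-\psi}\,[W+O(s+x)],\\
W:=\LL U+U\psi'(z)\,k(p-s).
\end{gathered}
\end{equation}

Define $x_0$ by $(3+2\Lambda k)x_0=1/8$, and take $\beta_0$ so large that $2d\xi\le a/4$. We claim that
\begin{equation}\label{eq:W}
W\ge cN(s+x)\quad\text{on }R:=\{x\le x_0\}\cup\{y\ge y_+\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $s\le\frac12$ and $y>-L_0$, then $\psi'(z)=\Lambda$, and \eqref{eq:always} gives $W\ge N(s/2+x)$. This covers all states with $y\ge y_+$.
\item If $s\le\frac12$, $y\le-L_0$ and $x\le x_0$, then $W\ge\LL U$. By \eqref{eq:low}, $\LL U\ge aNx/4$. A convex combination with \eqref{eq:always}, giving the latter a small weight, yields \eqref{eq:W}.
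\item If $s>\frac12$ and $x\le x_0$, then \eqref{eq:always} gives $W\ge N(\frac14-3x-2\Lambda kx)\ge N/8$.
\end{itemize}

\emph{Step 3: cooperators are rarely scarce.} Let $f:=e^{-\tau u}$ for a constant $\tau\in(0,1]$. The bound on the jumps of $u$ gives
\[
\LL f\le f\,[-\tau\LL u+C\tau^2e^{-2\psi}N(s+x)].
\]
Fix $\tau$ small. Since $\psi\ge0$ and $N$ is large, \eqref{eq:Lu} and \eqref{eq:W} give
\[
\LL f\le-cNfe^{-\psi}(s+x)\quad\text{on }R .
\]
Outside $R$, we have $u\ge u_0N$ with $u_0:=x_0e^{-\psi(y_++k)}$. Since $|\LL u|\le CN$, it follows that $\LL f\le CNe^{-\tau u_0N}$ there.

The function $f$ is bounded and does not depend on $y$ near $n=0$, and $\LL f\to0$ as $n\to1$. So $\mu(\LL f)=0$ by Lemma \ref{lem:balance}, and
\[
\mu\big(fe^{-\psi}s;\,R\big)\le Ce^{-\tau u_0N}.
\]
Let $E:=\{x\le u_0/4,\ y\le-L_0\}$, a subset of $R$. On $E$, we have $f\ge e^{-\tau u_0N/2}$, $\psi\le C$ and $s\ge e^{-\beta G}/2$. Hence
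\begin{equation}\label{eq:E}
\mu(E)\le Ce^{\beta G-\tau u_0N/2}.
\end{equation}

\emph{Step 4: the floor.} Choose $\Lambda'$ such that, for $u_0/4\le x\le1$,
\[
k(x-p)+\Lambda'ax(1-x)\ge k(1-p)/2 .
\]
Increase $\beta_0$ so that $2d\Lambda'\xi\le k(1-p)/4$. This does not affect the earlier constants. By \eqref{eq:low}, Lemma \ref{lem:floor} applies to $Z:=\Lambda'U/N$ and the set $E$. Together with \eqref{eq:E}, it proves item 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}, item 2]
For $d\ge3$ there is $c_d>0$ such that, with probability tending to one, every set $S$ has at least $c_d\min\{|S|,N-|S|\}$ edges to its complement \cite{bollobas}. Such a graph is a $(c_d/d)$-expander. Apply item 1 of Theorem \ref{thm:expander}.
\end{proof}

For $d=2$, the condition $r>d-1$ is already part of Assumption \ref{as:depleted}. Directed $2$-regular expanders exist: orient a $4$-regular expander along an Euler tour, so that half of the edges of every cut point in each direction. On this one family of networks, Theorem \ref{thm:expander} applies to \emph{every} parameter choice that satisfies Assumptions \ref{as:replete}--\ref{as:depleted}.

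\section{Conclusion and Future Work}

We studied the long-run resource level when finitely many logit learners play a feedback-evolving game under Assumptions \ref{as:replete}--\ref{as:depleted}. Risk dominance of cooperation does not save the commons as $\beta\to\infty$ on any fixed undirected network with $pN\notin\mathbb Z$. In large populations, the network decides whether this limit is reached at a bounded level of rationality. It is on complete graphs, and on random regular graphs with $r<d-1$. Regular expanders with $r>d-1$ bear a level proportional to $N$.

Several questions remain. Theorem \ref{thm:rule} does not cover $r=d-1$. For $r<d-1$, we have not shown that the resource tends to zero as $N\to\infty$ at fixed $\beta$, as it does on the complete graph. Large rings and lattices have neither a linear barrier nor expansion, and will need a different argument.

\appendix

\begin{proof}[Proof of Lemma \ref{lem:balance}]
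1) The variable $y$ is bounded on bounded time intervals, so Dynkin's formula gives
\[
\int_0^T\mathbb E\,\LL f(S_t,y_t)\,dt=\mathbb Ef(S_T,y_T)-f(S_0,y_0).
\]
The right side is bounded above. Divide by $T$ and pass to the limit that defines $\mu$. If $f$ is bounded, do the same for $-f$.

2) Fix a smooth $\phi_0$ with $\phi_0=0$ on $(-\infty,0]$, $0\le\phi_0'\le1$, and $\phi_0'=1$ on $[1,\infty)$. For $\ell\ge y_+$, put $\phi(y):=\phi_0(y-\ell)$ and $f:=-\phi-kx\phi'\le0$. By \eqref{eq:s},
\[
\LL f=k(p-s)\phi'-k^2x(x-p)\phi'' .
\]
Since $s\le\frac12<p$ wherever $\phi'>0$, item 1 gives
\[
\mu(y\ge\ell+1)\le C\mu(\ell\le y\le\ell+1).
\]
The event on the left includes $n=1$. The two claims follow by letting $\ell\to\infty$ and by taking $\ell=y_+$.

3) Apply item 1 to an antiderivative of a continuous, compactly supported function of $y$. This shows that the signed measure $\mu(x-p;\,y\in\cdot\,)$ vanishes on $\mathbb R$. In particular,
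\[
\alpha\,\mu(y\in J,\,x<p-\alpha)\le\mu(y\in J,\,x\ge p-\alpha).
\]

4) The function $y-\phi(y)$ is bounded above, so $\mu((1-\phi')(x-p))\le0$. By items 2 and 3, $\mu(\phi'\cdot(x-p))=0$. Add the two relations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:floor}]
Put $z:=y+Z$, so that $\LL z=k(x-p)+\LL Z$ and $|\LL z|\le k+K$. Choose $\tau>0$ with $K(e^{\tau K}-1)\le a/2$. Let $f$ satisfy
\[
f'(z)=\min\{1,\,e^{-\tau N(z+L_0+1)}\}.
\]
Then $f$ is bounded above, and $\log f'$ is $\tau N$-Lipschitz. The jumps of $z$ have size at most $K/N$ and total rate at most $N$. Hence
\[
|\LL[f(z)]-f'(z)\,\LL z|\le\tfrac a2f'(z).
\]

It follows that $\LL[f(z)]\ge\frac a2f'(z)$ on $\{y\le-L_0\}\setminus E$, and $\LL[f(z)]\ge-Cf'(z)$ everywhere. We have $f'(z)=1$ when $y\le-L_0-1-K$, and $f'(z)\le e^{-\tau N}$ when $y>-L_0$. Also, $\LL[f(z)]$ equals $\LL z$ near $n=0$ and tends to zero as $n\to1$. So item 1 of Lemma \ref{lem:balance} applies and gives
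\[
0\ge\tfrac a2\,\mu(y\le-L_0-1-K)-C\mu(E)-Ce^{-\tau N}.
\]
Take $n_*:=\sigma(-L_0-1-K)$.
\end{proof}

The last proof refines Proposition \ref{prop:reset}. When $|x-p|$ is of order $1/N$, stopping all clocks until the resource overshoots is too unlikely. We instead push $|x-p|$ up by repeated doubling.

\begin{proof}[Proof of Theorem \ref{thm:expander}, item 2]
Constants here may depend on $\Delta$ and $\nu$. Assume that $N$ is large and $\beta\ge N$. Take $L_0$ as in the proof of item 1, and $y^*$ as in Proposition \ref{prop:reset}. Fix $L\ge L_0+k+1$ such that $n\ge\nu$ implies $y\ge-L$. Put
\[
A:=\{-L\le y\le y_++1\},\qquad J:=(-L-1,\,y^*).
\]
By Lemma \ref{lem:balance}, $\mu(n\ge\nu)\le C\mu(A)$.

Call agent $i$ \emph{mobile} if $q_i\ge1/N$. Starting from $A$, prescribe the following round repeatedly, as long as $y\in J$. At the start of each round, let $v:=\big||S|-pN\big|\ge\Delta$ and $j:=\lceil3v\rceil\le Cv$.

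First, nobody switches until $y$ leaves $J$ or at least $2j$ agents are mobile. During this wait, the total switching rate is at most $2j+1$, and $y$ moves monotonically at speed $kv/N$. So the wait lasts at most $CN/v$ and has probability at least $e^{-CN}$.

Second, if $y$ is still in $J$, choose $j$ mobile agents who have the same action. During the next $1/\beta$ units of time, each of them revises exactly once and switches, and nobody else revises.

Each of these switches has conditional probability at least $c/N$. To see this, note that the motion of $n$ changes $\beta g_i$ by at most $2Gk$, so we may treat $n$ as fixed. If $g(1,n)\ge g(0,n)$, then switches in one direction only make further switches in that direction more likely. Otherwise $g(\cdot,n)\le-\gamma_0$. In that case no defector is mobile, and a revising cooperator switches with probability at least $1/2$. The second part therefore has probability at least $e^{-N/\beta}(c/(\beta N))^j$.

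A completed round replaces $v$ by at least $j-v\ge2v$. So there are at most $C\log N$ rounds, the values of $j$ sum to at most $CN$, and the total duration is at most $CN$. Hence, with probability at least $\beta^{-CN}$, the rounds end with $y$ outside $J$ and within $k/\beta$ of it. There are three cases.
\begin{itemize}
\item If $y\ge y^*$, continue with steps (c) and (d) in the proof of Proposition \ref{prop:reset}.
\item If $y\le-L-1$ and $S=\emptyset$, stop.
\item If $y\le-L-1$ and $S\ne\emptyset$, use expansion to order the defectors so that each has a neighbor in $S$ or earlier in the order. For one unit of time, they revise once each in this order and cooperate, and nobody else revises. Since $y\le-L_0$ throughout, this has probability at least $(2e)^{-N}/N!$. Now $x=1$, and we continue with steps (b)--(d), taking $\alpha=1-p$.
\end{itemize}

In every case, with probability at least $\beta^{-CN}$, the process reaches $S=\emptyset$ and $y<-L$ by time $CN$. At $S=\emptyset$, the total switching rate is at most $Ne^{-\gamma_0\beta}$. So with probability at least $1/2$, the process avoids $A$ for a further time $e^{\gamma_0\beta}/(2N)$. Lemma \ref{lem:avoid} gives
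\[
\mu(n\ge\nu)\le\beta^{CN}e^{-\gamma_0\beta}.
\]
This is at most $e^{-\gamma_0\beta/2}$ when $\beta\ge C'N\log N$ and $C'$ is large.
\end{proof}

\end{document}
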